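# A Short Proof of the Characterization of $z$-Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Honavar (2013) showed that a causal effect is $z$-transportable exactly when it is both transportable and $z$-identifiable in a generalized sense. Their argument depends on the completeness theorems for those two problems. We give a short proof from the definitions that uses neither theorem, nor *do*-calculus, nor the analysis of an algorithm. Its main step is to perturb a Bayesian network so that a single formula gives all of its interventional distributions. The counterexamples to transportability and to generalized $z$-identifiability are both read from this formula. They are strictly positive and need only binary observed variables.

## 1 INTRODUCTION

Experiments are often run on a population other than the one of interest, and on variables other than the treatment of interest. *Transportability* (Pearl and Bareinboim, 2011) addresses the first difficulty, and *$z$-identifiability* (Bareinboim and Pearl, 2012a) addresses the second. *$z$-Transportability* (Lee and Honavar, 2013; Bareinboim and Pearl, 2013a) combines them: an effect in a target domain must be recovered from observations together with source experiments on a set $\mathbf Z$. The main result of Lee and Honavar (2013, Theorem 3) says that the combined problem is solvable if and only if each of the two separate problems is.

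The difficulty lies in their Lemma 5, which passes from properties of the whole effect to properties of each of its factors. That step rests on the completeness of two algorithms, one for $z$-identifiability (Bareinboim and Pearl, 2012a) and one for transportability (Bareinboim and Pearl, 2012b, 2013b). Each completeness proof extracts a graphical obstruction from a failed run and then adapts the counterexamples of Shpitser and Pearl (2006) to it.

The theorem can also be approached through the $zs$-hedge criterion of Bareinboim and Pearl (2013a), or through completeness theorems for more general data (Bareinboim and Pearl, 2014; Lee et al., 2019, 2020). These require counterexample constructions of their own. Kivva et al. (2022) showed that such counterexamples must be strictly positive, and gave a new proof for general identifiability; see also the errata to Lee et al. (2019). Karvanen (2026) gives tools for extending a counterexample once one is available.

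We replace this machinery with one identity, Equation (3) below. It shows that the same perturbation of a Bayesian network can be produced either by a confounded set $\mathbf C$ or by a larger set $\mathbf F$, and that intervening on any member of the producing set erases it. Thus the model built on $\mathbf C$ and the model built on $\mathbf F$ are distinguished only by interventions that touch $\mathbf F$ and miss $\mathbf C$. This one pair of models serves in place of both completeness theorems. No further construction is needed to make the models positive or to extend them to the outcome variables.

Several ingredients come from earlier work. Lemma 1 is the identification argument of Tian and Pearl (2002, 2003); see also Huang and Valtorta (2008). Hedges, parities of hidden variables, and the relaying of a parity to the outcome are due to Shpitser and Pearl (2006). Bareinboim and Pearl (2012b) used a selection variable to conceal a discrepancy in the source, and Kivva et al. (2022) obtained positive counterexamples by linear perturbation. The closest precedent for Lemma 2 is the local analysis of hidden-variable models by Evans (2018); our Equation (4) is a version of Lemma 3.7 in the arXiv version of that paper. Our contribution is the exact identity (3) and the proof it yields. Everything we use is proved below.

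Section 2 fixes the definitions. Section 3 constructs the models, and Section 4 proves the theorem. Section 5, which the proof does not need, records the resulting algorithm and gives examples. Section 6 concludes.

## 2 PRELIMINARIES

Capital letters denote variables, lowercase letters their values, and bold letters sets. A *causal diagram* $G$ on a finite set $\mathbf V$ has directed and bidirected edges and no directed cycle. We write $G[\mathbf A]$ for the subgraph induced by $\mathbf A$, and $Pa(\mathbf A)$ for the set of variables that have a child in $\mathbf A$. A nonempty set $\mathbf A$ is *connected* if the bidirected edges of $G[\mathbf A]$ connect it. The maximal connected subsets of $\mathbf A$ are its *c-components*.

A *model* compatible with $G$ (Pearl, 2000) has mutually independent hidden variables $\mathbf U$ and a mechanism $v=f_V(pa_V,\mathbf u_V)$ for each $V\in\mathbf V$. Here $pa_V$ lists the values of the parents of $V$, and the sets $\mathbf U_V,\mathbf U_W\subseteq \mathbf U$ of distinct variables overlap only if $V\leftrightarrow W$. A mechanism may ignore some of its arguments.

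Observed variables are discrete. Their state spaces may be left free, or fixed in advance with at least two values each. As is standard for these problems (Pearl, 2000, p. 77; Bareinboim and Pearl, 2013b, Lemma 2), models are *positive*: $P(\mathbf v)>0$ for every $\mathbf v$. Lee and Honavar leave this convention implicit. Remark 2 shows that the theorem is false without it.

**Definition 1** (Selection Diagram (Pearl and Bareinboim, 2011)). A *selection diagram* $D$ consists of $G$ and the set $\boldsymbol\Delta\subseteq\mathbf V$ of variables to which selection variables point. A source model $M$ and a target model $M^*$, both compatible with $G$, are *compatible with $D$* if they share $f_V$ and the distribution of $\mathbf U_V$ for every $V\notin\boldsymbol\Delta$.

A star marks quantities of the target model. One quantity *determines* another if any two compatible models, or pairs of models, that agree on the first also agree on the second. Fix $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ with $\mathbf X\cap\mathbf Y=\emptyset$; the set $\mathbf Z$ is arbitrary. Let $I_{\mathbf Z}$ be the collection of distributions $P_{\mathbf z'}(\mathbf v\setminus\mathbf z')$ for all $\mathbf Z'\subseteq\mathbf Z$ and all values $\mathbf z'$. It includes $P$, as the case $\mathbf Z'=\emptyset$.

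**Definition 2** (Three Identification Problems (Pearl and Bareinboim, 2011; Lee and Honavar, 2013)). The causal effect $R$ of $\mathbf X$ on $\mathbf Y$ is

- *$gz$-identifiable* (*gzID*) if $I_{\mathbf Z}$ determines $P_{\mathbf x}(\mathbf y)$;
- *transportable* (*TR*) if $P^*$ and $I_{\mathbf V}$ determine $P^*_{\mathbf x}(\mathbf y)$;
- *$z$-transportable* (*zTR*) if $P^*$ and $I_{\mathbf Z}$ determine $P^*_{\mathbf x}(\mathbf y)$.

Following Tian and Pearl (2002), define for each $\mathbf A\subseteq\mathbf V$ the function of $\mathbf v$

$$Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)=\Pr\big(f_V(pa_V,\mathbf U_V)=v\text{ for all }V\in\mathbf A\big).$$

Then $Q[\emptyset]=1$ and $Q[\mathbf A]\ge Q[\mathbf V]>0$. We use three further properties.

- **(Q1)** If $\mathbf A\cap\boldsymbol\Delta=\emptyset$, then $Q^*[\mathbf A]=Q[\mathbf A]$. Only shared mechanisms and shared hidden distributions are involved.
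- **(Q2)** If $W\in\mathbf A\setminus Pa(\mathbf A)$, then $\sum_wQ[\mathbf A]=Q[\mathbf A\setminus\{W\}]$. The value $w$ occurs only in the condition $f_W=w$.
- **(Q3)** If $\mathbf A$ and $\mathbf B$ are disjoint and no bidirected edge joins them, then $Q[\mathbf A\cup\mathbf B]=Q[\mathbf A]\,Q[\mathbf B]$. The two events depend on disjoint sets of hidden variables.

Let $\mathbf N=\mathbf V\setminus\mathbf X$, and let $\mathbf H$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf N]$, including $\mathbf Y$ itself. No member of $\mathbf N\setminus\mathbf H$ has a child in $\mathbf H$. We can therefore sum these variables out of $Q^*[\mathbf N]$ by (Q2), in reverse topological order. Applying (Q3) to the result gives

$$P^*_{\mathbf x}(\mathbf y)=\sum_{\mathbf h\setminus\mathbf y}\ \prod_{\mathbf C}Q^*[\mathbf C],\tag{1}$$

where $\mathbf C$ ranges over the c-components of $\mathbf H$.

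## 3 HEDGES AND PERTURBED MODELS

We use hedges in their vertex-set form, as in Akbari et al. (2022).

**Definition 3** (Hedge). A *hedge* for a connected set $\mathbf C$ is a connected set $\mathbf F\supsetneq\mathbf C$ with $\mathbf F\setminus\mathbf C\subseteq Pa(\mathbf F)$.

**Lemma 1.** *If $\mathbf C\subseteq\mathbf A$ is connected and $\mathbf A$ contains no hedge for $\mathbf C$, then $Q[\mathbf A]$ determines $Q[\mathbf C]$.*

*Proof.* Choose a minimal $\mathbf F$ such that $\mathbf C\subseteq\mathbf F\subseteq\mathbf A$ and $Q[\mathbf A]$ determines $Q[\mathbf F]$. By (Q2) and minimality, $\mathbf F\setminus\mathbf C\subseteq Pa(\mathbf F)$.

List $\mathbf F$ in topological order as $V_1,\dots,V_n$, and put $\mathbf F_i=\{V_1,\dots,V_i\}$. By (Q2), $Q[\mathbf F]$ determines every $Q[\mathbf F_i]$. Let $\mathbf B$ be the c-component of $\mathbf F$ containing $\mathbf C$. Telescoping and then applying (Q3), we get

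$$Q[\mathbf B]=\prod_{V_i\in\mathbf B}\frac{Q[\mathbf B\cap\mathbf F_i]}{Q[\mathbf B\cap\mathbf F_{i-1}]}=\prod_{V_i\in\mathbf B}\frac{Q[\mathbf F_i]}{Q[\mathbf F_{i-1}]}.\tag{2}$$

Minimality gives $\mathbf F=\mathbf B$, so $\mathbf F$ is connected. Since it is not a hedge, $\mathbf F=\mathbf C$. □

We now turn hedges into counterexamples. Let every observed variable take the values $\pm1$. For each $W\in\mathbf H\setminus\mathbf Y$, mark one arrow from $W$ to a child in $\mathbf H$. For every $V\in\mathbf V$, put

$$g_V=v\prod_{W\to V\text{ marked}}w,\qquad k_V=\frac12+\frac{g_V}{4}.$$

Each $k_V$ is a positive conditional distribution of $V$ given its parents. Together they form the Bayesian network to be perturbed. Write $g_{\mathbf A}$, $k_{\mathbf A}$ and $\sigma_{\mathbf A}$ for the products of $g_V$, $k_V$ and $v$, respectively, over $V\in\mathbf A$.

**Lemma 2** (Perturbation). *Let $\mathbf C$ be connected, and let $\mathbf B$ be either $\mathbf C$ or a hedge for $\mathbf C$. For every sufficiently small $\varepsilon>0$ there is a positive model $M_{\mathbf B}$, compatible with $G$, such that for all $\mathbf A\subseteq\mathbf V$,*

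$$Q[\mathbf A]=k_{\mathbf A}+\varepsilon\,\mathbb 1\{\mathbf B\subseteq\mathbf A\}\,g_{\mathbf C}\,k_{\mathbf A\setminus\mathbf C}.\tag{3}$$

*If the mechanism of any one $W\in\mathbf B$ is reset to $k_W$, then $Q[\mathbf A]=k_{\mathbf A}$ for all $\mathbf A$.*

*Proof.* Consider the polynomial

$$\sigma_{\mathbf B}\,g_{\mathbf C}\,k_{\mathbf B\setminus\mathbf C}=(\sigma_{\mathbf C}\,g_{\mathbf C})\,(\sigma_{\mathbf B\setminus\mathbf C}\,k_{\mathbf B\setminus\mathbf C}).$$

Since $v^2=1$, the first factor involves only parents of $\mathbf C$. Since $\mathbf B\setminus\mathbf C\subseteq Pa(\mathbf B)$, the second involves only parents of $\mathbf B$. Expand the product into monomials, indexed by $j$. In each monomial, assign every variable to one of its children in $\mathbf B$, and assign the coefficient to any member of $\mathbf B$. Let $\phi_{jV}(pa_V)$ be the product of what is assigned to $V$. Multiplying back by $\sigma_{\mathbf B}$ gives

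$$g_{\mathbf C}\,k_{\mathbf B\setminus\mathbf C}=\sum_j\prod_{V\in\mathbf B}v\,\phi_{jV}(pa_V).\tag{4}$$

On each bidirected edge $e$ of $G[\mathbf B]$ place hidden signs $U_{ej}$, one for each $j$, all independent and uniform. Using private noise, draw each $V\notin\mathbf B$ from $k_V$, and each $V\in\mathbf B$ from

$$k_V+\varepsilon^{1/|\mathbf B|}\sum_j v\,\phi_{jV}(pa_V)\prod_{e\ni V}U_{ej}.\tag{5}$$

The added term is odd in $v$, so (5) is a positive conditional distribution when $\varepsilon$ is small.

Now $Q[\mathbf A]$ is the mean, over the hidden signs, of the product of these distributions over $V\in\mathbf A$. In each term of the expanded product, every $V\in\mathbf A\cap\mathbf B$ contributes either $k_V$ or one summand $j$. Let $\mathbf T_j$ be the set of variables contributing summand $j$. If an edge $e$ has exactly one endpoint in $\mathbf T_j$, then $U_{ej}$ occurs exactly once and the term has mean zero. Because $\mathbf B$ is connected, a term can survive only if every $\mathbf T_j$ is $\emptyset$ or $\mathbf B$.

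The term with every $\mathbf T_j$ empty is $k_{\mathbf A}$. If $\mathbf B\subseteq\mathbf A$, there is also one term with $\mathbf T_j=\mathbf B$ for each $j$, and every hidden sign in it is squared. By (4), these terms sum to

$$\varepsilon\,g_{\mathbf C}\,k_{\mathbf B\setminus\mathbf C}\,k_{\mathbf A\setminus\mathbf B}=\varepsilon\,g_{\mathbf C}\,k_{\mathbf A\setminus\mathbf C}.$$

This proves (3). If $W$ is reset to $k_W$, no $\mathbf T_j$ contains $W$, so only $k_{\mathbf A}$ survives. □

**Lemma 3.** *Let $\mathbf C$ be a c-component of $\mathbf H$, and let $\mathbf F$ be a hedge for $\mathbf C$. Then $M_{\mathbf C}$ and $M_{\mathbf F}$, built with the same $\varepsilon$, disagree on $P_{\mathbf x}(\mathbf y)$.*

*Proof.* Starting from any member of $\mathbf F$ and following children within $\mathbf F$, we reach $\mathbf C$. If $\mathbf F\subseteq\mathbf N$, it follows that $\mathbf F\subseteq\mathbf H$, contradicting the maximality of $\mathbf C$. So $\mathbf N$ contains $\mathbf C$ but not $\mathbf F$. By (3), the two distributions $Q[\mathbf N]$ under $do(\mathbf x)$ differ by $\varepsilon\,g_{\mathbf C}\,k_{\mathbf N\setminus\mathbf C}$.

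Each member of $\mathbf H\setminus\mathbf Y$ occurs twice in $g_{\mathbf H}$, and each member of $\mathbf Y$ occurs once. Hence $\sigma_{\mathbf Y}=g_{\mathbf H}$, and the two expectations of $\sigma_{\mathbf Y}$ under $do(\mathbf x)$ differ by

$$\varepsilon\sum_{\mathbf n}g_{\mathbf H}\,g_{\mathbf C}\,k_{\mathbf N\setminus\mathbf C}=\varepsilon\sum_{\mathbf n}\ \prod_{V\in\mathbf H\setminus\mathbf C}(g_Vk_V)\prod_{V\in\mathbf N\setminus\mathbf H}k_V.$$

Sum in reverse topological order. A variable in $\mathbf C$ contributes $\sum_v1=2$, one in $\mathbf H\setminus\mathbf C$ contributes $\sum_vg_Vk_V=\frac12$, and one in $\mathbf N\setminus\mathbf H$ contributes $\sum_vk_V=1$. The difference is therefore nonzero. □

*Remark* 1. These models transfer to larger state spaces. Split the values of each variable into two nonempty classes labelled $\pm1$. Let each mechanism read the labels of its parents, generate a label as above, and draw a value from a fixed positive distribution on that class. This multiplies each $Q[\mathbf A]$, and $P_{\mathbf x}(\mathbf y)$, by positive factors that do not depend on the model. The labels can also be chosen to place the disagreement at any prescribed values $(\mathbf x,\mathbf y)$.

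## 4 $z$-TRANSPORTABILITY

One direction is immediate, as Lee and Honavar observed.

**Lemma 4** (Necessity). *If $R$ is zTR, then $R$ is gzID and TR.*

*Proof.* Since $I_{\mathbf V}$ contains $I_{\mathbf Z}$, $R$ is *TR*. Suppose that $M_1$ and $M_2$ agree on $I_{\mathbf Z}$. The pairs $\langle M_1,M_1\rangle$ and $\langle M_2,M_2\rangle$ are compatible with $D$ and agree on $P^*$ and $I_{\mathbf Z}$. They therefore agree on the effect, so $R$ is *gzID*. □

**Lemma 5** (Sufficiency). *If $R$ is gzID and TR, then $R$ is zTR.*

*Proof.* By (1), it suffices to show that $P^*$ and $I_{\mathbf Z}$ determine $Q^*[\mathbf C]$ for each c-component $\mathbf C$ of $\mathbf H$.

*Case 1: $\mathbf C$ contains some $W\in\boldsymbol\Delta$.* Suppose that $\mathbf C$ has a hedge $\mathbf F$. Take $M_{\mathbf C}$ and $M_{\mathbf F}$ as target models, and obtain a source model from each by resetting $W$ to $k_W$. Both pairs are compatible with $D$. By Lemma 2, the targets agree on $Q^*[\mathbf V]=P^*$, and the sources agree on every $Q[\mathbf A]$. By Lemma 3, the target effects differ, which contradicts *TR*.

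So $\mathbf C$ has no hedge, and $P^*$ determines $Q^*[\mathbf C]$ by Lemma 1.

*Case 2: $\mathbf C\cap\boldsymbol\Delta=\emptyset$.* Put $\mathbf A=\mathbf V\setminus(\mathbf Z\setminus\mathbf C)$, and suppose that $\mathbf A$ contains a hedge $\mathbf F$ for $\mathbf C$. Then $\mathbf F\cap\mathbf Z=\mathbf C\cap\mathbf Z$, so a set $\mathbf Z'\subseteq\mathbf Z$ misses $\mathbf F$ exactly when it misses $\mathbf C$. By (3), $M_{\mathbf C}$ and $M_{\mathbf F}$ agree on every $Q[\mathbf V\setminus\mathbf Z']$, that is, on $I_{\mathbf Z}$. By Lemma 3, their effects differ, which contradicts *gzID*.

So $\mathbf A$ contains no hedge for $\mathbf C$. By Lemma 1, the source distribution $Q[\mathbf A]$, which is part of $I_{\mathbf Z}$, determines $Q[\mathbf C]$. This equals $Q^*[\mathbf C]$ by (Q1). □

Lemmas 4 and 5 together prove Theorem 3 of Lee and Honavar (2013).

**Theorem 1** (Necessity and Sufficiency). *Let $D$ be a selection diagram with causal diagram $G$, and let $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ with $\mathbf X\cap\mathbf Y=\emptyset$. The effect of $\mathbf X$ on $\mathbf Y$ is $z$-transportable in $D$ if and only if it is $gz$-identifiable in $G$ and transportable in $D$.*

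*Remark* 2. Positivity cannot be dropped. Take $X\to Y\leftarrow W$ with values in $\{0,1\}$, $\boldsymbol\Delta=\{W\}$ and $\mathbf Z=\{X\}$. Even without positivity, the effect is trivially *gzID*, and it is *TR* because $P^*_x(y)=\sum_wP^*(w)P_{x,w}(y)$. Now let $X=0$ in both domains, $W=0$ in the source, and $W=1$ in the target. The mechanisms $Y=0$ and $Y=XW$ give the same $P^*$ and $I_{\mathbf Z}$, but different target effects of $do(X=1)$.

## 5 AN ALGORITHM FOR $z$-TRANSPORTABILITY

The proof also recovers a compact form of the decision procedure of Lee and Honavar. For each c-component $\mathbf C$ of $\mathbf H$, proceed as follows.

1. If $\mathbf C$ meets $\boldsymbol\Delta$, start with $\mathbf F=\mathbf V$ and $q=P^*$. Otherwise start with $\mathbf F=\mathbf V\setminus(\mathbf Z\setminus\mathbf C)$ and the source distribution $q=Q[\mathbf F]$.
2. Repeat the following operations until neither shrinks $\mathbf F$:
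   - Delete a member of $\mathbf F\setminus\mathbf C$ with no child in $\mathbf F$, and update $q$ by (Q2).
   - Replace $\mathbf F$ by its c-component containing $\mathbf C$, and update $q$ by (2).
3. If $\mathbf F\ne\mathbf C$, fail. Otherwise record $q$ as $Q^*[\mathbf C]$.

If no component fails, return (1).

### 5.1 EXAMPLES

Consider the diagram with $X\to Y$ and $X\leftrightarrow Y$. Here $\mathbf C=\{Y\}$ has the hedge $\mathbf F=\{X,Y\}$, and $k_X=\frac12+\frac x4$, $k_Y=\frac12+\frac y4$. After terms are grouped in (4), a single hidden sign $U$ suffices.

| Model | Mechanism of $X$ | Mechanism of $Y$ | $P_x(y)$ |
|---|---|---|---|
| $M_{\mathbf C}$ | $k_X$ | $k_Y+\varepsilon y$ | $k_Y+\varepsilon y$ |
| $M_{\mathbf F}$ | $k_X+\sqrt\varepsilon\,Ux$ | $k_Y+\sqrt\varepsilon\,Uy\,(2x+1)/4$ | $k_Y$ |

Both models have $P(x,y)=k_X(k_Y+\varepsilon y)$. After $Y$ is reset to $k_Y$, no experiment distinguishes them. The effect is therefore not *TR* when $Y\in\boldsymbol\Delta$.

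The marked paths may also leave $\mathbf C$ and run through the rest of the hedge. Take

$$T\to W\to Y,\qquad X\to W,\qquad W\leftrightarrow X\leftrightarrow T\leftrightarrow Y.$$

Then $\mathbf H=\{T,W,Y\}$, and its c-component $\mathbf C=\{T,Y\}$ has the hedge $\mathbf F=\mathbf V$. With terms grouped, (4) reads

$$g_{\mathbf C}\,k_Xk_W=x\cdot t\cdot\frac{w(2x+1)}8\cdot y\;+\;x\cdot t\cdot\frac{wt(2x+1)}{16}\cdot yw,$$

where the four factors of each term belong to $X,T,W,Y$ in that order. The expectations of $Y$ under $do(x)$ in the two models differ by $2\varepsilon$.

### 5.2 SOUNDNESS AND COMPLETENESS

**Corollary 1.** *The procedure returns a formula if and only if $R$ is zTR, and any formula it returns is correct.*

*Proof.* A returned formula is correct by (Q1), (Q2), (2) and (1), and it involves only $P^*$ and $I_{\mathbf Z}$. On failure, the final $\mathbf F$ is a hedge for $\mathbf C$ inside the starting set. The proof of Lemma 5 then shows that $R$ is not *TR* or not *gzID*. By Lemma 4, $R$ is not *zTR*. □

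## 6 SUMMARY AND DISCUSSION

We have proved the characterization of $z$-transportability from three elementary properties of $Q$ and one perturbation identity. The identity also explains why the problem splits in two. The perturbation depends on every mechanism in $\mathbf C$, so a single selection variable there can remove it from the source entirely. Such a factor must be recovered from the target alone. Every other factor is the same in both domains, and the only question is whether the available experiments recover it.

The argument uses the fact that all subsets of $\mathbf Z$ can be controlled, which gives each factor one best experiment, $do(\mathbf z\setminus\mathbf c)$. With arbitrary collections of experiments or several sources (Lee et al., 2019, 2020), a counterexample must accommodate several hedges at once. We leave open whether an identity like (3) shortens those proofs as well.

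## References

Akbari, S., Etesami, J., and Kiyavash, N. (2022). Minimum cost intervention design for causal effect identification. *ICML*.

Bareinboim, E. and Pearl, J. (2012a). Causal inference by surrogate experiments: $z$-identifiability. *UAI*, 113–120.

Bareinboim, E. and Pearl, J. (2012b). Transportability of causal effects: Completeness results. *AAAI*.

Bareinboim, E. and Pearl, J. (2013a). Causal transportability with limited experiments. *AAAI*, 95–101.

Bareinboim, E. and Pearl, J. (2013b). A general algorithm for deciding transportability of experimental results. *Journal of Causal Inference*, 1(1):107–134.

Bareinboim, E. and Pearl, J. (2014). Transportability from multiple environments with limited experiments: Completeness results. *NIPS*, 280–288.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A). arXiv:1501.02103.

Huang, Y. and Valtorta, M. (2008). On the completeness of an identifiability algorithm for semi-Markovian models. *Annals of Mathematics and Artificial Intelligence*, 54(4):363–408.

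Karvanen, J. (2026). Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242.

Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*, 1022–1030.

Lee, S., Correa, J. D., and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*. Errata: Technical Report R-46e, Columbia University, 2022.

Lee, S., Correa, J. D., and Bareinboim, E. (2020). General transportability: Synthesizing observations and experiments from heterogeneous domains. *AAAI*, 10210–10217.

Lee, S. and Honavar, V. (2013). Causal transportability of experiments on controllable subsets of variables: $z$-transportability. *UAI*.

Pearl, J. (2000). *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Pearl, J. and Bareinboim, E. (2011). Transportability of causal and statistical relations: A formal approach. *AAAI*.

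Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 1219–1226.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Tian, J. and Pearl, J. (2003). On the identification of causal effects. Technical Report R-290-L, UCLA.
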